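# Variance Of Random Walk Sampling In Random Graphs With Arbitrary Degrees At Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk (RW) sampling is the usual substitute for random edge (RE) sampling. This paper determines the price of the substitution, up to constant factors, in a uniformly random simple graph with any degree sequence of minimum degree at least three. No bound on the maximum degree is assumed. First, we show that the degrees alone can force a chain of bottlenecks, which can be read from the Erdős–Gallai inequalities. Then we prove that the random graph has no others: each of its cuts is within a constant factor of the largest value that the degrees allow. From this we derive formulas for the conductance, the relaxation time, and the asymptotic variance of every RW sample mean. For Zipf degrees with rank exponent one, RW estimation of the average degree loses a factor $\Theta(\ln N)$ against RE sampling, while for smaller exponents it loses only a constant. We also prove a mixing time conjecture of Addario-Berry, Reed and Yap in the case of minimum degree at least three. The results hold for large graphs with probability $1-\varepsilon$, and the constants in the general formulas depend only on $\varepsilon$.

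**Keywords:** Graph sampling, Random walk, Degree sequence, Conductance, Switching, Scale-free network.

## 1. Introduction

Large networks are often known only through samples. Lu and Wang [15] showed that, when the degrees vary widely, RE samples estimate the average degree much better than uniform node samples. A crawler rarely has access to random edges, so it runs a random walk instead. In their experiments the walk was sometimes close to RE sampling and sometimes far worse. They explained this by two factors that they regarded as orthogonal, degree variation and conductance.

If the two were orthogonal, a typical graph with any degree sequence would be well connected. A small calculation shows otherwise. Let three of $N$ nodes be adjacent to all others, let about $\sqrt N$ further nodes form a clique, and give the rest degree three. These degrees determine the graph. The clique holds about a seventh of the volume, yet only about $3\sqrt N$ edges leave it. The Zipf law used in [15] also forces bottlenecks, as we will see.

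The question is therefore how much of the gap between RW and RE sampling is dictated by the degrees. This paper answers it for every degree sequence of minimum degree at least three. Let $G$ be a uniformly random simple graph with those degrees. For large $N$, the following hold with probability at least $1-\varepsilon$, up to factors depending only on $\varepsilon$.

- For all node sets $S$ simultaneously, $G$ has as many edges leaving $S$ as any graph with the same degrees (Theorem 1). Its conductance is thus the best possible, and is given by a formula in the degrees (Corollary 1).
- For all statistics simultaneously, one plus the RW/RE variance ratio is given by a formula in the degrees (Theorem 2). So is the relaxation time (Corollary 2).

Both results come from one structural fact: $G$ behaves like a path of expanders. The $k$-th largest node lies on the path together with the nodes of degree $k$.

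Section 2 gives the background. Section 3 constructs the path and determines the cuts. Section 4 derives the variances and applies them to scale-free networks.

## 2. Background and Related Work

### 2.1. RE and RW Sampling

Let $V=\{1,\dots,N\}$, and let $d_1\ge\dots\ge d_N\ge3$ be the degrees of some simple graph. Any simple graph with these degrees is a *realization*, and $G$ is a uniformly random one. Write $\mathrm{vol}(S)=\sum_{v\in S}d_v$, $\tau=\mathrm{vol}(V)$ and $\langle d\rangle=\tau/N$. The number of edges leaving $S$ is $\partial(S)$. The conductance $\Phi$ is the minimum of $\partial(S)/\mathrm{vol}(S)$ over $0<\mathrm{vol}(S)\le\tau/2$.

An *arc* $(a,b)$ is an edge oriented from its tail $a$ to its head $b$. *Switching* two disjoint arcs $(a,b),(a',b')$ replaces their edges by $ab'$ and $a'b$. It is allowed when neither new edge is already present.

As in the analysis of [15], RE sampling draws independent nodes with probabilities $d_v/\tau$. RW sampling takes consecutive nodes of the stationary simple random walk. A *statistic* is a nonzero function $g$ on $V$, centred so that $\sum d_vg_v=0$. Let $\sigma^2_{RE}$ and $\sigma^2_{RW}$ be the limits of $n$ times the variance of its mean over $n$ samples. For a connected graph, the spectral formula for asymptotic variance [14] gives

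$$\sigma^2_{RE}=\frac1\tau\sum_v d_vg_v^2,\qquad \sigma^2_{RW}+\sigma^2_{RE}=\frac2\tau\max_f\Big\{2\sum_v d_vg_vf_v-\mathcal E(f)\Big\}.\tag{1}$$

Here $\mathcal E(f)=\sum_e|\nabla_ef|^2$, and $|\nabla_ef|=|f_u-f_v|$ for the edge $e=uv$. The relaxation time, or inverse spectral gap, is $t_{rel}=\frac12\max_g(1+\sigma^2_{RW}/\sigma^2_{RE})$. Under either sampling method, the harmonic mean estimator of $\langle d\rangle$ has asymptotic variance $\langle d\rangle^4\sigma^2$, where $\sigma^2$ is computed for $g_v=1/d_v-1/\langle d\rangle$.

A statement holds *typically* if, for every $\varepsilon>0$, it holds with probability at least $1-\varepsilon$ whenever $N\ge N_0(\varepsilon)$, with constants depending only on $\varepsilon$. We write $\asymp$ for equality up to such constants.

Table 1: Notation defined in Section 3.1

| Notation | Meaning |
|---|---|
| $n_k$ | number of nodes of degree greater than $k$ |
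| $h$ | largest $k$ with $d_k>k$ |
| $U_k,\ \tau_k$ | the nodes with $v\le k$ or $d_v\le k$, and their volume |
| $s_k,\ w_k$ | slack and width of level $k$ |
| $B_1,\dots,B_L$ | blocks |
| $k_l,\ W_l$ | level and width of the neck between $B_l$ and $B_{l+1}$ |
| $F(S)$ | predicted size of the cut at $S$ |

### 2.2. Pertinent Work

Worst-case bounds for estimating the average degree by crawling take the mixing time as a parameter [8, 6]. Expansion is known for power-law configuration multigraphs [11] and for expected-degree models with large minimum degree [7]. For uniform simple graphs it is known when the degrees lie between $3$ and $N^{0.02}$ [5].

For unrestricted degree sequences, there are results on the giant component [13], the diameter [1] and connectivity [1, 3]. The closest work is by Addario-Berry, Reed and Yap [2], who also allow degrees one and two. They bound conductance and mixing time for several classes of sequences, including those with $d_1=o(\sqrt\tau)$. They give examples with leaves in which large degrees force slow mixing, and they conjecture a general upper bound. To our knowledge, no earlier result determines the order of the conductance or of the spectral gap for all sequences of minimum degree at least three.

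It is known that equality, or near equality, in an Erdős–Gallai inequality [10] forces structure on every realization [19, 4]. Our blocks are a quantitative version of that idea. The switching method is due to McKay [16], and the first step of Section 4.1 is the usual Cheeger argument [18]. The proof of Theorem 1 uses two known facts.

- **(K1)** For minimum degree at least three, $G$ is disconnected with probability $O(\ln^8N/N)$, uniformly in the degrees [1, Theorem 1.3].
- **(K2)** For graphical sequences of maximum degree at most $D$, a uniform pairing of the half-edges is simple with probability at least some $c_D>0$ [12]. Conditioned on being simple, it is a uniform realization.

### 2.3. Why Unrestricted Degrees

In the model of [15] the largest degree is of order $N$. RE sampling gains most in this regime, and restrictions such as $d_1=o(\sqrt\tau)$ exclude it. Multigraph models cannot replace it either. In a multigraph, large nodes can use their degrees on parallel edges among themselves. In a simple graph they must connect to the nodes of small degree, and this creates the bottlenecks.

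## 3. Conductance Determined By The Degrees

We first define a function $F$ that bounds every cut of every realization. The matching lower bound takes three steps. We show that long edges are rare, use this to find many switchings across any deficient cut, and finally control the number of cuts to be considered.

### 3.1. The Forced Bottlenecks

Let $n_k=|\{v:d_v>k\}|$ and $h=\max\{k:d_k>k\}$. Nodes $1,\dots,h$ are *hubs*, and have degree greater than $h$. The others are *ordinary*, and have degree at most $h+1$. For each *level* $1\le k\le h$ define

$$U_k=\{v:v\le k\text{ or }d_v\le k\},\qquad s_k=\sum_{v\in V}\min(d_v,k)-\sum_{v\le k}d_v,\qquad w_k=s_k+kn_k.$$

Put $U_0=\emptyset$, $U_{h+1}=V$, $w_0=w_{h+1}=0$ and $\tau_k=\mathrm{vol}(U_k)$. The $k$-th Erdős–Gallai inequality says $s_k\ge k$. Note that $w_1\ge N$.

Let $\mathcal A(x,y)$ be the set of arcs $(a,b)$ with $d_a\le x$ and $b>y$. For $1\le k\le h$,

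$$\mathrm{vol}\{v:d_v\le k\}-\mathrm{vol}\{1,\dots,k\}=s_k-kn_k\in[-w_k,w_k].\tag{2}$$

At most $kn_k$ arcs go from $\{1,\dots,k\}$ to nodes of degree greater than $k$. Hence every realization satisfies

$$s_k-kn_k\le|\mathcal A(k,k)|\le s_k,\qquad \partial(U_k)\le w_k,\tag{3}$$

$$\mathrm{vol}(Z)\le|Z|\,n_k+s_k\quad\text{for }Z\subseteq V\setminus U_k.\tag{4}$$

Next we select well separated levels of small width. Let $K=1000$, and accept $0$ and $h+1$. Examine the other levels in nondecreasing order of $w_k$. Accept $k$ if $|\tau_k-\tau_{k'}|\ge Kw_k$ for every $k'$ already accepted. Denote the accepted levels by $0=k_0<\dots<k_L=h+1$, and put $W_l=w_{k_l}$.

The *blocks* are $B_l=U_{k_l}\setminus U_{k_{l-1}}$. For $1\le l<L$, *neck* $l$ lies between $B_l$ and $B_{l+1}$. By construction,

$$\mathrm{vol}(B_l)\ge K\max(W_{l-1},W_l),\tag{5}$$

$$\text{every level }k\text{ has an }l\in\{0,\dots,L\}\text{ with }W_l\le w_k\text{ and }|\tau_k-\tau_{k_l}|\le Kw_k.\tag{6}$$

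**Lemma 1.** *For $2\le l\le L-1$, the hubs and the ordinary nodes of $B_l$ each have volume at least $0.499\,\mathrm{vol}(B_l)$. Moreover,*

$$k_l\ge400k_{l-1},\qquad n_{k_{l-1}}\ge400n_{k_l},\qquad d_{k_{l-1}}\ge400n_{k_l}.$$

*In particular, $L=O(\ln N)$, and $w_k\ge kh\ge k\,400^{L-2}$ for $1\le k\le h$.*

*Proof.* The first claim follows from (2) and (5). So both volumes are at least $499\max(W_{l-1},W_l)$. The hubs have volume at most $k_ln_{k_{l-1}}+W_{l-1}$ by (4). The ordinary nodes have volume at most $k_ln_{k_{l-1}}$. The hubs also have volume at most $k_ld_{k_{l-1}}$. Since $w_k\ge kn_k$, these bounds give the three inequalities in turn. ∎

A *pattern* $P$ is a union of blocks. It *cuts* neck $l$ if it contains exactly one of $B_l$ and $B_{l+1}$. Define

$$\mathrm{cost}(S,P)=\mathrm{vol}(S\triangle P)+\sum_{l\text{ cut by }P}W_l,\qquad F(S)=\min_P\mathrm{cost}(S,P).$$

Then $|F(S)-F(S')|\le\mathrm{vol}(S\triangle S')$. By (3), every realization satisfies

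$$\partial(S)\le F(S).\tag{7}$$

A *majority pattern* of $S$ agrees with $S$ on at least half the volume of each block. Every majority pattern $P^*$ satisfies

$$\mathrm{cost}(S,P^*)\le2F(S).\tag{8}$$

Indeed, let $P$ be optimal. We have $\mathrm{vol}(S\triangle P^*)\le\mathrm{vol}(S\triangle P)$. A neck cut by $P^*$ but not by $P$ borders a block of which $S\triangle P$ occupies at least half the volume. By (5), such necks have total width at most $(4/K)\mathrm{vol}(S\triangle P)$.

### 3.2. Long Edges Are Rare

An edge between $B_i$ and $B_j$, where $i\le j$, has *length* $j-i$ and *crosses* necks $i,\dots,j-1$.

**Lemma 2.** *Let $2\le l\le L-2$, $p=k_{l-1}$, $q=k_{l+1}$ and $\alpha:V\to[0,1]$. Define $Y,Y'$ in either of the following ways.*

1. *Give the arc $(a,b)$ weight $\alpha_a$, and let $Y,Y'$ be the weights of $\mathcal A(p,q)$ and $\mathcal A(p,p)$.*
2. *Assume that $\alpha$ is constant on the nodes of degree at most $q$. Give $(a,b)$ weight $\alpha_b$, and let $Y,Y'$ be the weights of $\mathcal A(p,q)$ and $\mathcal A(q,q)$.*

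*Then $\Pr(Y>Y'/100+x)\le e^{-x}$ for all $x\ge0$.*

*Proof.* Write $M=\mathrm{vol}(B_l)$. By Lemma 1 and (3), at least $0.499M-W_{l-1}-W_l$ arcs $(a',b')$ go from an ordinary node of $B_l$ to a hub of $B_l$.

Fix $(a,b)\in\mathcal A(p,q)$. By (4), the neighbours of $a$ in $B_l$ have volume at most $W_{l-1}$. Applying (4) to the hubs $k_l+1,\dots,2k_l$ gives $k_ld_b\le W_l$. So the ordinary nodes of $B_l$ equal or adjacent to $b$ have volume at most $2W_l$. By (5), at least $M/3$ of the arcs $(a',b')$ can therefore be switched with $(a,b)$.

Such a switching preserves $Y'$ and lowers $Y$ by the weight of $(a,b)$. If the reverse arc $(b,a)$ is counted in either sum, it is replaced by $(b,a')$, which is counted with the same weight.

The new arcs satisfy $(a,b')\in\mathcal A(p,p)$ and $(a',b)\in\mathcal A(k_l,q)$. Give each switching the weight of $(a,b)$. By (3), those leading to a given graph have total weight at most $Y'W_l$ in case 1 and $W_{l-1}Y'$ in case 2. Both are at most $Y'M/K$.

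Condition on $Y'=y$. Double counting gives, for $\theta\ge0$,

$$\frac M3\,\mathbb E[Ye^{\theta Y}]\le e^\theta\,\frac{yM}{K}\,\mathbb E[e^{\theta Y}].$$

Integrating the logarithmic derivative over $[0,1]$ yields $\mathbb Ee^Y\le e^{y/100}$. Markov's inequality completes the proof. ∎

A random object is *$p$-spread* if it takes no value with probability above $p$. A *$k$-bundle* is a $(16/w_k)$-spread random arc whose tail is $(16k/w_k)$-spread and whose head is $(16/k)$-spread. A realization is *$R$-local* if it has two properties.

- **(L1)** For every neck $l$ and every $r\ge1$, at most $2^{R-r}W_l$ edges of length at least $r$ cross neck $l$.
- **(L2)** For every $1\le k\le h$, there is a $k$-bundle with both ends within $R$ blocks of hub $k$.

**Lemma 3.** *For every $\varepsilon>0$ there is an $R$, independent of the degrees, such that $G$ is $R$-local with probability at least $1-\varepsilon$.*

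*Proof.* Every realization has a $k$-bundle with $8$ in place of $16$:

- (a) If $kn_k\ge w_k/8$, take a uniform tail in $\{1,\dots,n_k\}$ and a uniform neighbour of it.
- (b) If $kd_k\ge w_k/8$, take a uniform head in $\{1,\dots,k\}$ and a uniform neighbour of it.
- (c) Otherwise take a uniform arc of $\mathcal A(k,k)$. By (3) there are at least $3w_k/4$ of them. Each tail occurs at most $k$ times and each head at most $d_k$ times.

So every realization is $R$-local when $L\le R$. It suffices to show that $G$ is $7$-local with probability tending to one as $L\to\infty$.

*Property (L1).* For necks $i\le j$, put $X_{ij}=|\mathcal A(k_i,k_j)|$. Apply Lemma 2 with indicator weights and $x=L$. Except with probability $2L^2e^{-L}$, whenever $j\ge i+2$,

$$X_{ij}\le\min(X_{i,j-2},X_{i+2,j})/100+L.$$

Iterating and using (3) gives $X_{ij}\le10^{1-(j-i)}\min(W_i,W_j)+2L$.

Any other edge crossing both necks has a hub end in $U_{k_i}$. There are at most $k_in_{k_j}\le400^{-(j-i)}\min(W_i,W_j)$ such edges. All neck widths are at least $400^{L-2}$. So for large $L$, at most $12\cdot10^{-(j-i)}\min(W_i,W_j)$ edges cross both necks. An edge of length at least $r$ that crosses neck $l$ also crosses one of the necks $l\pm\lfloor r/2\rfloor$. This proves (L1).

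*Property (L2).* Let hub $k$ lie in $B_i$. We show that the bundle above has both ends within three blocks of $B_i$ with probability at least $1/2$. Conditioning on this event then gives (L2). Each exceptional event below is empty unless the necks used to bound it exist.

In cases (a) and (b), the bundle picks $v$ uniformly from $\{1,\dots,n\}$ and then a neighbour $u$. Here $n\ge k$, $d_n>k$ and $nd_n\ge w_k/8$. By Lemma 1, $v$ lies in $Z=B_{i-1}\cup B_i\cup B_{i+1}$ except with probability $2/400$. Put $\alpha_v=d_n/d_v$ on $Z\cap\{1,\dots,n\}$, and $\alpha=0$ elsewhere. When $v\in Z$, the node $u$ can be too far away in four ways.

- It is a hub in $U_{k_{i-4}}$. This has probability at most $k_{i-4}/k\le1/400$.
- It is outside $U_{k_{i+3}}$ and $v$ is a hub. This has probability at most $n_{k_{i+2}}/d_{k_{i+1}}\le1/400$.
- It is an ordinary node in $U_{k_{i-4}}$. Then $(u,v)\in\mathcal A(k_{i-4},k_{i-2})$.
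- It is outside $U_{k_{i+3}}$ and $v$ is ordinary. Then $(v,u)\in\mathcal A(k_{i+1},k_{i+3})$.

The last two probabilities are at most $Y/(nd_n)$, with $Y$ as in cases 2 and 1 of Lemma 2 respectively. In both cases $Y'\le nd_n$. So each is at most $1/50$, except for a set of graphs of probability $e^{-w_k/800}$.

In case (c), an arc with an end in $U_{k_{i-3}}$ belongs to $\mathcal A(k_{i-3},k)$, or its reverse does. An arc with an end outside $U_{k_{i+2}}$ belongs to $\mathcal A(k,k_{i+2})$. Apply Lemma 2 with the indicators of $b>k$ and of $d_a\le k$ respectively. In both cases $Y'\le w_k$. So each set has at most $w_k/50$ arcs, except with probability $e^{-w_k/100}$.

Finally, $\sum_k2e^{-w_k/800}\to0$ as $L\to\infty$, by Lemma 1. ∎

### 3.3. Switchings Across A Cut

View a set $S$ as a two-colouring of $V$. An edge is *cut* if its ends have different colours. For a union $J$ of consecutive blocks, let $J^+$ be the union of the blocks within distance $R+1$ of $J$.

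**Lemma 4.** *Fix an $R$-local realization, a colouring, and $t>0$. Let $J$ be a block, or two adjacent blocks whose common neck has width greater than $t$. Suppose that each colour has volume at least $3Kt$ in $J$, and that at most $t/100$ cut edges touch $J^+$. Then there is a random pair of arcs $(a,b),(a',b')$ with the following properties, where $C$ is an absolute constant.*

- *The tails $a,a'$ lie in $J^+$ and have different colours.*
- *The pair of arcs is $(C/t^2)$-spread.*
- *Each of the ordered pairs $(a,b)$, $(a',b')$, $(a,b')$, $(a',b)$ is $(C/t)$-spread.*

*Proof.* Write $J=U_{k''}\setminus U_{k'}$, and call a level $k$ *narrow* if $w_k\le t$. Let $x$ be the largest narrow level with $\tau_x\le\tau_{k'}+Kt$, and let $y$ be the next narrow level. No neck inside $J$ is narrow, so (6) applied to $y$ gives $\tau_y\ge\tau_{k''}-Kt$. Thus $J'=J\cap(U_y\setminus U_x)$ omits volume at most $2Kt$ from $J$.

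Let $I$ be the set of levels with $x<k<y$ and $k'/2\le k\le k''$. For $k\in I$ we have $w_k>t$, and the bundle in (L2) lies in $J^+$ by Lemma 1. It is cut with probability less than $1/3$. So for some colour $\chi_k$, both its ends have that colour with probability at least $1/3$. Let $\beta_k$ be the bundle conditioned on this event.

If $\chi_k\ne\chi_{k+1}$ for two consecutive levels in $I$, independent samples from $\beta_k$ and $\beta_{k+1}$ prove the lemma. Assume therefore that all $\chi_k$ equal one colour $\chi$.

For $a\in J'$ define

$$k(a)=\begin{cases}d_a-1&\text{if }a\text{ is ordinary},\\ \max(\lfloor a/2\rfloor,\lceil t/d_a\rceil)&\text{if }a\text{ is a hub}.\end{cases}$$

Put $y^*=\min(y-1,k'')$. Then $k(a)\in I$, except for three sets of nodes, each of volume at most $2t$.

- Ordinary nodes of degree $x+1$. If there are any, their volume is at most $(x+1)n_x\le2w_x$.
- Hubs with $x<a\le2x+1$, when $x\ge1$. Here we use (4).
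- Hubs with $d_ay^*<t$. There are at most $y^*+1$ of them, which suffices if $y^*\ge1$. If $y^*=0$, use $d_1\le w_1\le t$.

For the other hubs, $k=k(a)$ satisfies $t\le kd_a\le2w_k$. The upper bound follows from (4) when $k=\lfloor a/2\rfloor$, from $w_k>t$ when $k=\lceil t/d_a\rceil\ge2$, and from $w_1\ge N$ when $k=1$.

Let $A$ consist of the nodes $a\in J'$ of colour opposite to $\chi$ with $k(a)\in I$. Then $\mathrm{vol}(A)\ge t$. Choose $(a,b)$ uniformly among the arcs with tail in $A$. Given this arc, draw $(a',b')$ from $\beta_{k(a)}$, reversed if $a$ is a hub.

Conditionally, $(a',b')$ is $(48/t)$-spread, $a'$ is $(48d_a/t)$-spread, and $b'$ is $(96/d_a)$-spread. So any value of $(a,b')$ has probability at most $96/\mathrm{vol}(A)$. Any value of $(a',b)$ has probability at most $\sum_{a\in A}48d_a/(t\,\mathrm{vol}(A))=48/t$. The other bounds are immediate. ∎

Nodes of small degree have too many colourings for a union bound, so we let the graph choose their colours. Fix an integer $D$. Call a node *light* if its degree is at most $D$, and *heavy* otherwise. A *seed* is a colouring of the heavy nodes together with a default colour.

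An arc $(u,v)$ with light tail *votes* for the colour of $v$ if $v$ is heavy, and for the default colour otherwise. Extend the seed to a colouring $S_G$ by giving each light node the majority of its votes, with ties going to the default. An edge is *defective* if it is cut, or if one of its arcs votes against the colour of its tail. Let $z(G)$ be the number of defective edges.

**Lemma 5.** *There is $c_1=c_1(R)\in(0,1)$ such that, for every $D$, every seed and every $\mu\ge1/c_1$,*

$$\Pr\big(G\text{ is }R\text{-local},\ F(S_G)\ge\mu,\ z(G)\le c_1\mu\big)\le2^{-c_1\mu}.$$

*Proof.* We associate *tasks* $(J,t_J)$ with each colouring $S$, using a fixed choice of majority pattern.

- A block whose minority colour has volume $x>0$ is a task, with $t_J=x/(3K)$.
- If the pattern cuts neck $l$, then $B_l\cup B_{l+1}$ is a task, with $t_J=W_l/6$.

By (5), every task meets the volume and width conditions of Lemma 4. Also $t_J\ge1/(3K)$ and $\sum t_J\ge F(S)/(3K)$. Each node lies in $J^+$ for $O(R)$ tasks.

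Consider any realization $H$, coloured by $S_H$. A light node is *fragile* if at least a quarter of its edges are defective. An edge is *spoiled* if it is defective or touches a fragile node. There are at most $9z(H)$ spoiled edges. Let $z_J$ count those touching $J^+$. Call $J$ *open* if $z_J\le\theta t_J$, where $\theta\le1/100$ is a small absolute constant.

For an open task $J$, a *$J$-move* is an allowed switching of two unspoiled arcs whose tails lie in $J^+$ and have different colours. Give it weight $1/t_J$. After the move, a light node $v$ involved in it has at most $\lceil d_v/4\rceil<d_v/2$ dissenting votes. So a move preserves the colouring and the tasks, removes no cut edge, and increases $z$ by two.

Let $\mathcal G_0$ be the set of graphs in the event of the lemma. Let $\mathcal G_s$ be the set reachable from $\mathcal G_0$ by $s$ moves. For $s\le\lceil c_1\mu\rceil$, these graphs have $z\le5c_1\mu$.

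*Moves leaving a graph.* Let $H\in\mathcal G_s$ be reached from $H_0\in\mathcal G_0$, and let $J$ be open in $H$. Cut edges persist, so Lemma 4 applies to $H_0$. Its random pair is a $J$-move in $H$ unless an arc has been removed, an arc is spoiled, or $ab'$ or $a'b$ is already a cut edge.

Each removed arc left a cut edge at its tail. Hence each obstruction involves $O(z_J)$ values of one of the four ordered pairs in Lemma 4. Their total probability is $O(\theta)$, which is at most $1/2$ for small $\theta$. So there are $\Omega(t_J^2)$ $J$-moves.

The tasks that are not open have $\sum t_J=O(R\,z(H))$. For small $c_1$, the moves leaving $H$ therefore have total weight $\Omega(\mu)$.

*Moves entering a graph.* A graph $H'\in\mathcal G_{s+1}$ determines its colouring and its tasks. Let $y_J$ count its cut edges touching $J^+$. A $J$-move into $H'$ is determined by its two new arcs, so there are at most $4y_J^2$ such moves. There are none unless $y_J\le\theta t_J+2=O(t_J)$. The moves entering $H'$ therefore have total weight $O(\sum y_J)=O(Rc_1\mu)$.

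For small $c_1$ we obtain $|\mathcal G_{s+1}|\ge2|\mathcal G_s|$ whenever $s<\lceil c_1\mu\rceil$. The lemma follows. ∎

### 3.4. All Cuts At Once

The next lemma justifies using a single default colour.

**Lemma 6.** *There is an absolute $\eta_0\in(0,1)$ with the following property. Fix a colouring of the heavy nodes and $y_0\ge1$. Except with probability $C_De^{-y_0/6}$, it has no extension $S$ such that $\partial(S)\le\eta_0y_0$ and each colour is the tail colour of at least $y_0$ arcs between light nodes.*

*Proof.* Condition on all edges touching heavy nodes. The graph on the light nodes is uniform with its residual degrees. By (K2), at the cost of a factor $1/c_D$, we may generate it by pairing its $M$ half-edges uniformly.

Fix the colour with fewer half-edges, and their number $y\in[y_0,M/2]$. Put

$$\Gamma=y\ln\frac My+(M-y)\ln\frac M{M-y}\ \ge\ \max\Big(y\ln\frac My,\ y\ln4\Big).$$

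For small $\eta_0$, a set of size at most $M$ has at most $(eM/\eta_0y)^{\eta_0y}\le e^{\Gamma/100}$ subsets of size at most $\eta_0y$.

We count the possible colourings of the half-edges. At most $M/3$ light nodes have no heavy neighbour, and at most $y/3$ of them have the chosen colour. This gives at most $e^{\Gamma/3}$ choices. Every other light node has the colour of its first heavy neighbour, with at most $\eta_0y$ exceptions. For those of positive residual degree, this gives at most $e^{\Gamma/100}$ choices.

For each colouring, the probability that at most $\eta_0y$ pairs are cut is at most

$$e^{\Gamma/100}e^{\Gamma/2}\Big/\binom My.$$

To see this, fix the pairing and choose the $y$ half-edges at random, counting those in split pairs and those in whole pairs separately. Since $\binom My\ge e^\Gamma/(3\sqrt y)$, the total over both colours is at most $6\sqrt y\,e^{-\Gamma/6+\Gamma/50}\le6\sqrt y\,e^{-y/5}$. Sum over $y\ge y_0$. ∎

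Call $S$ *stable* in a graph if $\partial(S)\le F(S)$ and every node $v$ has at least $q_v=\lceil\sqrt{d_v}\rceil$ neighbours of its own colour.

**Lemma 7.** *For every $\gamma>0$ there is a $D$ with the following property. For each integer $\mu\ge1$, there is a fixed family $\mathcal H_\mu$ of at most $4\mu e^{3\gamma\mu}$ colourings of the heavy nodes. With probability at least $1-e^{-\mu}$, every stable $S$ with $F(S)=\mu$ restricts to a member of $\mathcal H_\mu$.*

*Proof.* Fix $S$ with $F(S)=\mu$ and an optimal pattern $P$. Put $T=S\triangle P$, so that $\mathrm{vol}(T)\le\mu$. The pattern cuts only necks with $k_l\le\mu$. By Lemma 1 there are at most $4\mu$ such patterns.

Let $\nu_v$ be the number of nodes of degree $d_v$, and put $\lambda_v=\max(0,\ln(\nu_v/100\mu))$. If a neck $l$ cut by $P$ separates two nodes of degree $d_v$, then $\nu_v\le n_{k_l}\le\mu$. So if $v\in T$ and $\lambda_v>0$, all nodes of degree $d_v$ outside $T$ have the colour opposite to $v$.

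Start from a graph in which $S$ is stable. Process the nodes $v\in T$ with $\lambda_v>0$ in a fixed order of nonincreasing $\lambda_v$. While $v$ has lost fewer than $q_v$ of its uncut edges, perform the following step.

1. Let $b$ be the first neighbour of $v$ with the colour of $v$.
2. Choose any node $a'\notin T$ of degree $d_v$ that has no cut edge and no neighbour in $T$.
3. Let $b'$ be the first neighbour of $a'$ not adjacent to $v$, and switch $(v,b)$ with $(a',b')$.

The node $b'$ exists because $v$ has fewer than $d_v$ cut edges. The switching is allowed because $a'$ has none. There are at most $\mu$ steps, so there are never more than $3\mu$ cut edges. Thus $a'$ always has at least $\nu_v-8\mu\ge\nu_v/2$ choices. Given $v$, a step can be undone in at most $3\mu d_v$ ways.

The number $j_v\le q_v$ of steps made at $v$ is determined by the initial graph. Each step removes uncut edges from at most two nodes of $T$. The first $q_u$ losses of a processed node $u$ occur in steps at nodes $v$ with $\lambda_v\ge\lambda_u$. Therefore $\sum j_v\lambda_v\ge\frac12\sum_{v\in T}q_v\lambda_v$. Double counting for each vector $(j_v)$ gives, with $C$ absolute,

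$$\Pr(S\text{ stable})\le\prod_{v\in T}(q_v+1)d_v^{q_v}e^{-q_v\lambda_v/2}\le e^{C\mu}\prod_{v\in T}e^{-q_v\lambda_v/2}.\tag{9}$$

Write $\lambda(T)=\sum_{v\in T}\lambda_v$. Since $\nu_ve^{-\lambda_v}\le100\mu$, for any $\xi>0$ and $D'\ge0$,

$$\sum_Te^{-\lambda(T)}\le e^{\xi\mu}\prod_{d_v>D'}(1+e^{-\xi d_v-\lambda_v})\le\exp\Big(\xi\mu+100\mu\sum_{k>D'}e^{-\xi k}\Big).\tag{10}$$

Here $T$ ranges over the sets of volume at most $\mu$ whose nodes have degree greater than $D'$.

Combine (9) with (10) for $\xi=1$ and $D'=0$. Except with probability $e^{-\mu}$, every stable $S$ with $F(S)=\mu$ satisfies

$$\sum_{v\in T}(q_v/2-1)\lambda_v\le C'\mu,$$

where $C'$ is absolute. All terms are nonnegative. So for large $D$, the heavy part $T'$ of $T$ has $\lambda(T')\le\gamma\mu$. By (10) with $\xi=\gamma$ and $D'=D$, there are at most $e^{3\gamma\mu}$ such sets $T'$ when $D$ is large. The pair $(P,T')$ determines the heavy colouring. ∎

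Combining these lemmas gives the first main result.

**Theorem 1.** *For every $\varepsilon>0$ there are $c>0$ and $N_0$ such that the following holds for every graphical sequence with $N\ge N_0$ and minimum degree at least three. With probability at least $1-\varepsilon$, for all $S\subseteq V$ and all realizations $G'$,*

$$\partial_G(S)\ \ge\ c\,F(S)\ \ge\ c\,\partial_{G'}(S).$$

*Proof.* The second inequality is (7). By (K1) and Lemma 3, choose $N_0$ and $R$ so that $G$ is connected and $R$-local with probability at least $1-\varepsilon/2$. Take $c_1$ from Lemma 5, and put $\eta=c_1/14$ and $\gamma=\eta/30$. Take $D$ from Lemma 7, and let $c\le\min(1/100,\eta_0\eta)$.

Suppose that $G$ is connected and $R$-local, but the first inequality fails. Choose $S$ minimizing $\partial(S)-cF(S)$, and put $\mu=F(S)$. Then $1\le\partial(S)<c\mu$.

Recolouring a node $v$ changes $F$ by at most $d_v$. By minimality, $v$ has at least $0.49d_v$ neighbours of its own colour. Since $\lceil0.49d_v\rceil\ge q_v$, the set $S$ is stable. Outside the exceptional event of Lemma 7, its heavy colouring lies in $\mathcal H_\mu$.

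Outside the exceptional event of Lemma 6 for this colouring, some colour is the tail colour of fewer than $\eta\mu$ arcs between light nodes. Form a seed with the other colour as default. At most $\partial(S)+\eta\mu\le2\eta\mu$ arcs vote against the $S$-colour of their tails. A node on which $S_G$ and $S$ differ has at least half its arcs among these. So $\mathrm{vol}(S\triangle S_G)\le4\eta\mu$.

Passing to $S_G$ does not increase the number of dissenting votes. Hence $F(S_G)\ge\mu/2$ and $z(G)\le7\eta\mu=c_1\mu/2$. This is the event of Lemma 5 with $\mu/2$ in place of $\mu$.

The remaining failure probability is therefore at most

$$\sum_{\mu>1/c}\Big[e^{-\mu}+4\mu e^{3\gamma\mu}\big(C_De^{-\eta\mu/6}+2\cdot2^{-c_1\mu/2}\big)\Big].$$

This is the tail of a convergent series, and is below $\varepsilon/2$ for small $c$. ∎

**Corollary 1.** *For minimum degree at least three, define*

$$\Phi^*=\min\Big\{1,\ \min_{1\le k\le h}\frac{w_k}{\min(\tau_k,\tau-\tau_k)}\Big\},$$

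*where a zero denominator gives $\infty$. Every realization has $\Phi\le\Phi^*$, and typically $\Phi(G)\asymp\Phi^*$.*

*Proof.* The upper bound follows from (3). For the lower bound, choose a *median block* $B_j$, meaning that $\tau_{k_{j-1}}\le\tau/2\le\tau_{k_j}$. In any pattern $P$, the nodes coloured differently from $B_j$ lie beyond the nearest cut necks on either side of $B_j$. Their volume is at most the total width of those necks divided by $\Phi^*$. So $\min(\mathrm{vol}(S),\tau-\mathrm{vol}(S))\le\mathrm{cost}(S,P)/\Phi^*$. Now apply Theorem 1. ∎

## 4. Variance Of RW Sampling

### 4.1. From Cuts To The Dirichlet Form

Cheeger's inequality would determine $t_{rel}$ only up to a square. We remove this loss using the rarity of long edges.

Given $f$ and one number $m_l$ for each block, put $\rho_v=f_v-m_l$ for $v\in B_l$, and $\delta_l=m_{l+1}-m_l$. Define

$$Q_1=\sum_vd_v\rho_v^2,\qquad Q_2=\sum_{l=1}^{L-1}W_l\delta_l^2,\qquad \mathcal Q(f)=\min_m\,(Q_1+Q_2).$$

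**Lemma 8.** *Suppose a realization satisfies (L1), and $\partial(S)\ge cF(S)$ for all $S$, where $0<c\le1$. Then $\mathcal E(f)\asymp\mathcal Q(f)$ for all $f$, with constants depending only on $c$ and $R$.*

*Proof.* Below, $C$ and $c'$ depend only on $c$ and $R$. Let $\ell_e$ be the length of $e$, and let $\zeta_e$ be the sum of $|\delta_l|$ over the necks it crosses. Cauchy–Schwarz and (L1) give, for $r\ge1$,

$$\sum_{e:\ \ell_e\ge r}\zeta_e^2\le Cr2^{-r}Q_2.\tag{11}$$

Since $|\nabla_{uv}f|\le|\rho_u|+|\rho_v|+\zeta_{uv}$, we obtain $\mathcal E(f)\le C\mathcal Q(f)$.

For the converse, let $m_l$ be a volume-weighted median of $f$ on $B_l$. Write $\mathcal E=\mathcal E(f)$ and $Q=Q_1+Q_2$.

*Step 1: variation within blocks.* The function $\rho|\rho|$ has median zero on every block. Apply the cut hypothesis and (8) to its level sets, and integrate:

$$\frac c2Q_1\le\sum_{uv}|\rho_u-\rho_v|\,(|\rho_u|+|\rho_v|)\le\sqrt{2Q_1\,\mathcal E(\rho)}.$$

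The middle sum is over edges. By (11), $\mathcal E(\rho)\le2\mathcal E+CQ_2$. Therefore

$$Q\le C(\mathcal E+Q_2).\tag{12}$$

*Step 2: one neck.* Fix a large integer $r$, a number $\beta\in(0,1/2]$, and $\gamma=1/(20r^2)$. Consider a neck $i$ with $t=|\delta_i|>0$. Call neck $l$ *major* if $|\delta_l|\ge\beta t$. The major necks divide the blocks into *groups*.

Subtract from $f$ a block-constant function with increment zero at major necks and $\delta_l$ at the other necks. Call the result $\varphi$. Then $\varphi-\rho$ is constant on each group, and is a median of $\varphi$ on each block. Also

$$|\nabla_e\varphi|\le|\nabla_ef|+\min(\zeta_e,\beta t\ell_e).\tag{13}$$

For $1\le j\le r$, let $\Omega_j$ consist of the $jr$ groups on each side of neck $i$, or as many as exist. Put $\Omega=\Omega_r$. Let $W^*$ be the total width of the major necks inside or bounding $\Omega$.

The medians of $\varphi$ on the two sides of neck $i$ differ by $t$. Choose $\theta$ uniformly among the points between them that are at distance at least $\gamma t$ from the median of every group in $\Omega$. Its density is at most $2/t$. Let $S=\{\varphi>\theta\}$ and $P=\{\varphi-\rho>\theta\}$. Then $P$ is a majority pattern of $S$, and it cuts neck $i$.

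Let $X$ count the edges inside $\Omega$ cut by $S$. Let $M_j$ be $\mathrm{vol}((S\triangle P)\cap\Omega_j)$ plus the total width of the necks inside $\Omega_j$ cut by $P$. Then

$$W_i\le M_1\le\dots\le M_r\le\mathrm{vol}\{v\in\Omega:|\rho_v|\ge\gamma t\}+W^*.$$

Let $S_j$ agree with $S$ on $\Omega_j$. Beyond each end of $\Omega_j$, give it the $P$-colour of the last group at that end. By (8), $\partial(S_j)\ge cM_j/2$.

An edge cut by $S_j$ is counted in $X$ or crosses a boundary of $\Omega_j$. At most $C2^{-r}W^*$ boundary edges have length at least $r$. For $j\ge2$, a shorter boundary edge has an end in $\Omega_j\setminus\Omega_{j-1}$. It is cut only if that end lies in $S\triangle P$, or if it crosses a neck cut by $P$ between that end and the last group. Hence

$$\frac c2M_j\le X+C2^{-r}W^*+M_j-M_{j-1}.$$

Either $M_j-M_{j-1}\le cM_j/4$ for some $2\le j\le r$, or $M_1\le(1-c/4)^{r-1}M_r$. In both cases,

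$$W_i\le CX+Ce^{-c'r}\big(\mathrm{vol}\{v\in\Omega:|\rho_v|\ge\gamma t\}+W^*\big).\tag{14}$$

An edge $e=uv$ inside $\Omega$ is cut with probability at most $2|\nabla_e\varphi|/t$. It can be cut only if

$$\gamma t\le|\rho_u|+|\nabla_e\varphi|\le x_e:=2(|\rho_u|+|\rho_v|+\zeta_e).$$

In that case (13) gives

$$|\nabla_e\varphi|\le y_e:=|\nabla_ef|+\beta rx_e/\gamma+\zeta_e\mathbf 1_{\ell_e\ge r}.$$

Neither $x_e$ nor $y_e$ depends on $i$, and $\sum x_e^2\le CQ$.

*Step 3: all necks.* Necks whose values $|\delta_i|$ lie in one dyadic interval are major for each other. So a given node lies in $\Omega$, and a given neck contributes to $W^*$, for $O(r^2)$ of them.

Take expectations in (14), multiply by $t^2$, and sum over $i$. An edge contributes only when $t\le x_e/\gamma$, a node only when $t\le|\rho_v|/\gamma$, and a neck only when $t\le|\delta_l|/\beta$. The sums over dyadic intervals are geometric, so

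$$Q_2\le\frac{Cr^2}{\gamma}\sum_ex_ey_e+Cr^2e^{-c'r}\Big(\frac{Q_1}{\gamma^2}+\frac{Q_2}{\beta^2}\Big).$$

By Cauchy–Schwarz and (11),

$$\sum_e x_ey_e\le C\big(\sqrt{\mathcal EQ}+\beta r^3Q+\sqrt{r2^{-r}}\,Q\big).$$

Choose $\beta=e^{-c'r/3}$. Then $Q_2\le Cr^4\sqrt{\mathcal EQ}+o(1)Q$ as $r\to\infty$. For a sufficiently large fixed $r$, (12) gives $Q\le C\mathcal E$. Since $\mathcal Q(f)\le Q$, the proof is complete. ∎

### 4.2. RW vs. RE Sampling

By Lemma 3, Theorem 1 and Lemma 8, we may typically replace $\mathcal E$ by $\mathcal Q$ in (1), at the cost of a constant factor. For a statistic $g$, put

$$g[l]=\sum_{v\in U_{k_l}}d_vg_v.$$

Summation by parts gives $\sum d_vg_vf_v=\sum d_vg_v\rho_v-\sum_lg[l]\delta_l$. Maximizing separately over each $\rho_v$ and each $\delta_l$,

$$\max_f\Big\{2\sum_v d_vg_vf_v-\mathcal Q(f)\Big\}=\sum_vd_vg_v^2+\sum_l\frac{g[l]^2}{W_l}.$$

This proves the second main result.

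**Theorem 2.** *For every graphical sequence of minimum degree at least three, typically $\mathcal E\asymp\mathcal Q$, and all statistics $g$ simultaneously satisfy*

$$1+\frac{\sigma^2_{RW}}{\sigma^2_{RE}}\ \asymp\ 1+\frac{\sum_{l=1}^{L-1}g[l]^2/W_l}{\sum_vd_vg_v^2}.\tag{15}$$

The right side involves only the statistic and the degrees. Each neck contributes the squared imbalance of the statistic across it, divided by its width. Since (15) holds for all $g$ at once, it also covers statistics that depend on the graph, such as the local clustering coefficient.

To maximize over $g$, average it within blocks. This preserves every $g[l]$ and does not increase the denominator. So the largest value of the last fraction in (15) is the relaxation time of a path with masses $\mathrm{vol}(B_l)$ and edge conductances $W_l$. The discrete Hardy inequality [17] states that this relaxation time is within absolute constant factors of

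$$T^*=\max\Big\{\max_{1\le i<j}\ \tau_{k_i}\sum_{l=i}^{j-1}\frac1{W_l},\ \ \max_{j\le i<L}\ (\tau-\tau_{k_i})\sum_{l=j}^{i}\frac1{W_l}\Big\}.$$

Here $B_j$ is a median block, and an empty maximum is zero.

**Corollary 2.** *For minimum degree at least three, typically $t_{rel}\asymp1+T^*$, and the lazy walk has mixing time $O\big((1+d_1^2/\tau)\ln^2N\big)$.*

*Proof.* Only the last claim remains. By (2), $\tau_k\le2kd_1+w_k$. Also $\tau-\tau_k\le n_kd_1$. So $\tau_k(\tau-\tau_k)\le(2d_1^2+\tau)w_k$, which gives $1/\Phi^*\le2+4d_1^2/\tau$. Now use $T^*\le L/\Phi^*$, $L=O(\ln N)$, and the standard bound $t_{mix}=O(t_{rel}\ln\tau)$ [14]. ∎

For sequences without degrees one and two, Conjecture 1 of [2] asserts this mixing time bound with probability tending to one, allowing an extra factor that grows arbitrarily slowly. Corollary 2 therefore proves that case of the conjecture.

### 4.3. Scale-Free Networks

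We return to the degree laws of [15]. Sequences are still assumed graphical, with minimum degree at least three. Constants may now also depend on the parameters of the law.

Suppose first that $d_v=\Theta((N/v)^\alpha)$ with $0<\alpha<1$. Then $\tau=O(N)$ and $h=O(\sqrt N)$, so the hubs have volume $o(N)$. Hence $w_k\ge s_k\ge N-o(N)$ for $1\le k\le h$. It follows that $\Phi^*=\Theta(1)$, $L=O(1)$ and $T^*=O(1)$.

Now take the Zipf–Mandelbrot law $d_v=aN/(v+b)+O(1)$, with fixed $a>0$ and $b\ge0$. Then $h=\Theta(\sqrt N)$, and $n_k=aN/k+O(N/k^2+1)$ for $1\le k\le h$. Both sums in the definition of $s_k$ equal $aN\ln k+O(N)$, so their leading terms cancel:

$$w_k=\Theta(N),\qquad\tau_k=2aN\ln k+O(N),\qquad\tau=aN\ln N+O(N).$$

By (5) and (6), there are $\Theta(\ln N)$ blocks, each of volume $\Theta(N)$. Thus $\Phi^*=\Theta(1/\ln N)$ and $T^*=\Theta(\ln^2N)$.

For the harmonic mean estimator,

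$$\sum_v d_vg_v^2=\sum_v\frac1{d_v}-\frac N{\langle d\rangle}=\Theta(N),\qquad g[l]=|U_{k_l}|-\frac{N\tau_{k_l}}\tau.$$

We always have $|g[l]|\le N$. At the $\Theta(\ln N)$ necks with $\tau/3\le\tau_{k_l}\le2\tau/3$, we have $|U_{k_l}|=N-o(N)$, and so $g[l]=\Theta(N)$. Substituting into (15) gives the following.

**Corollary 3.** *Consider graphical sequences of minimum degree at least three.*

1. *If $d_v=\Theta((N/v)^\alpha)$ with $0<\alpha<1$, then typically $\Phi\asymp1$, and $\sigma^2_{RW}=O(\sigma^2_{RE})$ for every statistic.*
2. *If $d_v=aN/(v+b)+O(1)$, then every realization has $\Phi=O(1/\ln N)$. Typically $\Phi\asymp1/\ln N$ and $t_{rel}\asymp\ln^2N$, and the harmonic mean estimator has $\sigma^2_{RW}/\sigma^2_{RE}\asymp\ln N$.*

Rank exponent one corresponds to frequency exponent two, where graphicality is also known to undergo a transition [9].

## 5. Conclusions

Degree variation and conductance are not independent in simple graphs. For minimum degree at least three, the degrees prescribe a chain of bottlenecks, and a random realization typically has no others. Its cuts, its relaxation time and the price of replacing RE by RW sampling are all determined, up to constants, by that chain. Under the Zipf–Mandelbrot law of [15], the price for the average degree is logarithmic.

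The results give a baseline for interpreting a real network. A cut far below $F(S)$ indicates structure that the degrees do not explain. A cut comparable to $F(S)$ cannot be enlarged by more than a constant factor through any rewiring that preserves the degrees.

Two limitations remain. The constants in the random graph bounds are not optimized, although the deterministic bounds (3) and (7) have no hidden constant. Nodes of degree one and two are excluded, since they create trees and paths whose bottlenecks $F$ does not describe.
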